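\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{$\blacksquare$}

\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\fix}{Fix}

\begin{document}

\title{\Large\textbf{A Short Proof of Finite Convergence for Iterative Methods\\
with Overrelaxations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Kolobov, Reich and Zalas
on the finite convergence of overrelaxed cutter methods for convex feasibility
problems. In this theorem the overrelaxations tend to zero more slowly than
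geometrically, but they may be summable. Our argument resembles the classical
analysis of the perceptron: we apply one elementary inequality at an interior
point and at the current iterate, and compare the outcomes. It requires neither
inner approximations of the solution set nor error bounds for intersections of
sets, and it also covers relaxation parameters equal to two.
\end{abstract}

\section{Introduction}

Let $Q$ and $C_i$, $i\in I:=\{1,\ldots,m\}$, be nonempty, closed and convex
subsets of a real Hilbert space $\mathcal H$. This paper is concerned with the
convex feasibility problem
\begin{equation}\label{cfp}
  \text{Find}\quad x\in C\cap Q,\quad\text{where}\quad C:=\bigcap_{i\in I}C_i.
\end{equation}
Throughout, $C_i=\fix T_i$ for a \emph{cutter}
$T_i\colon\mathcal H\to\mathcal H$; see Definition \ref{def:cutter}. Metric and
subgradient projections are the standard examples of such operators
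\cite{Ceg12}.

The method under consideration is that of Kolobov, Reich and Zalas
\cite{KRZ21,KRZ22}, namely,
\begin{equation}\label{int:xk}
  x_0\in Q,\quad x_{k+1}:=P_Q\left(x_k+\alpha_k\sum_{i\in I_k}
  \lambda_{i,k}\beta_{i,k}(x_k)\big(T_i(x_k)-x_k\big)\right),
\end{equation}
where
\begin{equation}\label{int:betak}
  \beta_{i,k}(x):=
  \begin{cases}
    \dfrac{r_k/\varphi_i(x)+\|T_i(x)-x\|}{\|T_i(x)-x\|},&\text{if }T_i(x)\neq x,\\[2ex]
    0,&\text{otherwise.}
  \end{cases}
\end{equation}
The \emph{control} $I_k\subset I$ selects the constraints used at iteration $k$,
the positive weights $\lambda_{i,k}$, $i\in I_k$, add up to one, and
$\alpha_k\in(0,2]$ is a \emph{relaxation parameter}. The effect of
\eqref{int:betak} is to lengthen each nonzero displacement by
$r_k/\varphi_i(x_k)$, where $r_k>0$ is an \emph{overrelaxation parameter} and
$\varphi_i\colon\mathcal H\to(0,\infty)$ is an \emph{overrelaxation functional}.
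The purpose of this overshoot is \emph{finite convergence}, meaning that
$x_k\in C\cap Q$ for some $k$.

Most results of this kind assume that $\interior(C)\cap Q\neq\emptyset$ and that
$\sum_k r_k=\infty$. The main theorem of \cite{KRZ21}, which is Theorem 3.1
there, dispenses with the divergence of the series. For intermittent controls
and boundedly linearly regular operators, it only asks that $r_k\downarrow0$
(that is, $r_{k+1}\leq r_k$ and $r_k\to0$) and that
\begin{equation}\label{int:slow}
  \text{for all $c>0$ and $q\in(0,1)$,}\qquad
  r_k>cq^k\quad\text{for all sufficiently large $k$.}
\end{equation}
Thus $r_k=(k+1)^{-2}$ is admissible, for instance. Our aim is to give a simple
proof of this theorem in its full generality; see Theorem \ref{thm:main}.

Two kinds of argument are in use for such methods. The first one shows that
each correction lowers the squared distance to a fixed interior point by an
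amount controlled by $r_k$; see \cite{BWWX15,KRZ22,Pol01} and, for a generalized
perceptron algorithm, the recent note \cite{BT26}. This argument is brief, but
it yields no contradiction when $\sum_k r_k<\infty$. The second one goes back to
\cite{DePI88,IM86} and has also been applied in \cite{CCP11} and, to circumcenter
methods, in \cite{BBILS24,GBH26}. It shows that the distance from $x_k$ to a
moving inner approximation of the solution set decays geometrically, which is
incompatible with the slow decay of $r_k$.

The proof in \cite{KRZ21}, which is the only earlier proof of the full theorem
known to us, is of the second kind. Its inner approximations are built from the
erosions $C^t:=\{x\colon B(x,t)\subset C\}$. It relies on a comparison of the
distances to two erosions \cite[Lemma 2.1]{KRZ21}, on strong
quasi-nonexpansivity estimates for the projected step
\cite[Lemmas 2.6 and 2.7]{KRZ21}, and on a uniform version of the error bound of
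Gubin, Polyak and Raik \cite{GPR67}, applied to the sets $C_i$, $C^t$ and $Q$
\cite[Lemma 2.9]{KRZ21}.

None of these tools is needed below. We keep the final contradiction with
geometric decay, but the quantity that decays is the sum $L_k$ of all step sizes
from iteration $k$ onward. Consider any stretch of the trajectory which starts
at $x_k$ and has total step size $L$, and put
$D_k:=r_k/\delta+\max_i d(x_k,C_i)$, where $\delta$ is a lower bound for the
$\varphi_i$. Progress towards an interior point forces the displacement over the
stretch to be at least a fixed multiple of $L$. On the other hand, the
displacement is at most $\sqrt{2D_kL}$. Hence $L_k=O(D_k)$. As long as $x_k$ is
infeasible, $D_k$ is in turn bounded by a multiple of the sum of the last few
step sizes, and the geometric decay of $L_k$ follows at once.

Several ingredients of this argument are borrowed. Playing a linear lower bound
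for a displacement against a square-root upper bound is the idea of Novikoff's
proof of the perceptron convergence theorem \cite{Nov62}. The descent inequality
\eqref{lem:ball} is a variant of \cite[Corollary 2.1]{BWWX15} and
\cite[Lemmas 3.1 and 3.2]{KRZ22}. That an interior point forces a Fej\'er
monotone trajectory to have finite length is classical
\cite[Proposition 5.10]{BC17}; see \cite{AB25} for extensions and related
quantitative estimates. Obtaining a linear rate from a recursion for the tails
of the series of step sizes is familiar from \cite{AB09}. Our contribution is
the observation that the perceptron comparison, restarted at each iterate,
provides such a recursion for \eqref{int:xk}.

The proof gives slightly more than \cite[Theorem 3.1]{KRZ21}. The parameters
$\alpha_k$ need not stay away from $2$, and \eqref{int:slow} can be weakened to
$\limsup_k r_k^{1/k}=1$, which is best possible. We do not address the
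asymptotic results of \cite[Section 4]{KRZ21}, in which no interior point is
assumed.

Section \ref{sec:preliminaries} contains the definitions and the only lemma that
we use. Section \ref{sec:finiteConv} contains the theorem and its proof,
followed by an example and a remark on the number of iterations.

\section{Preliminaries}\label{sec:preliminaries}

We denote by $B(y,r)$ the closed ball with center $y$ and radius $r$. For a
nonempty, closed and convex set $A\subset\mathcal H$, we denote by $P_A$ the
metric projection onto $A$, and we write $d(x,A):=\|x-P_A(x)\|$. Both $P_A$ and
$d(\cdot,A)$ are $1$-Lipschitz.

\begin{definition}\label{def:cutter}
An operator $T\colon\mathcal H\to\mathcal H$ with
$\fix T:=\{x\colon T(x)=x\}\neq\emptyset$ is called
\begin{enumerate}[(i)]
  \item a \emph{cutter} if $\langle T(x)-w,T(x)-x\rangle\leq0$ whenever
  $x\in\mathcal H$ and $w\in\fix T$;
  \item \emph{boundedly linearly regular} if every bounded set
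  $S\subset\mathcal H$ admits a constant $\delta>0$ such that
  $\delta\, d(x,\fix T)\leq\|T(x)-x\|$ on $S$.
\end{enumerate}
\end{definition}

The next lemma describes a single step of the method. Empty sums are understood
to be zero.

\begin{lemma}\label{lem:step}
Let $x\in\mathcal H$, $\alpha\in(0,2]$, $\rho\geq0$ and
$J\subset\{i\in I\colon x\notin C_i\}$. For $i\in J$, let $u_i$ be the unit
vector in the direction of $T_i(x)-x$, let
$0\leq\ell_i\leq\|T_i(x)-x\|+\rho$ and let $\lambda_i\geq0$, where
$\sum_{i\in J}\lambda_i\leq1$. Put
\[
  x^+:=P_Q\Big(x+\alpha\sum_{i\in J}\lambda_i\ell_iu_i\Big)
  \qquad\text{and}\qquad
  \sigma:=\alpha\sum_{i\in J}\lambda_i\ell_i.
\]
Then every $y\in Q$ satisfies
\begin{equation}\label{lem:any}
  \|x^+-y\|^2\leq\|x-y\|^2+2\sigma\Big(\rho+\max_{i\in I}d(y,C_i)\Big).
\end{equation}
If, moreover, $B(y,r)\subset C$ for some $r>0$, then
\begin{equation}\label{lem:ball}
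  \|x^+-y\|^2\leq\|x-y\|^2+2\sigma(\rho-r).
\end{equation}
\end{lemma}

\begin{proof}
Choose arbitrary points $w_i\in C_i$, $i\in J$. Since $T_i$ is a cutter,
$\langle T_i(x)-w_i,u_i\rangle\leq0$, and so
\[
  \langle x-y,u_i\rangle+\ell_i
  \leq\langle T_i(x)-y,u_i\rangle+\rho
  \leq\langle w_i-y,u_i\rangle+\rho.
\]
As $P_Q$ is $1$-Lipschitz and fixes $y$, the convexity of $\|\cdot\|^2$ and the
inequality $\alpha^2\leq2\alpha$ give
\begin{align*}
  \|x^+-y\|^2-\|x-y\|^2
  &\leq2\alpha\sum_{i\in J}\lambda_i\ell_i\langle x-y,u_i\rangle
    +\alpha^2\sum_{i\in J}\lambda_i\ell_i^2\\
  &\leq2\alpha\sum_{i\in J}\lambda_i\ell_i
    \big(\langle w_i-y,u_i\rangle+\rho\big).
\end{align*}
The choice $w_i:=P_{C_i}(y)$ yields \eqref{lem:any}, and the choice
$w_i:=y-ru_i$ yields \eqref{lem:ball}.
\end{proof}

\section{Finite Convergence}\label{sec:finiteConv}

The following statement contains \cite[Theorem 3.1]{KRZ21}, which is the case
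where \eqref{int:slow} holds and $\alpha_k\leq2-\varepsilon$.

\begin{theorem}\label{thm:main}
Suppose that the data of method \eqref{int:xk}--\eqref{int:betak} have the
following properties:
\begin{enumerate}[(i)]
  \item $\interior(C)\cap Q\neq\emptyset$.
  \item $r_k\downarrow0$ and $\limsup_{k\to\infty}r_k^{1/k}=1$; the latter is
  true, in particular, under \eqref{int:slow}.
  \item On every bounded subset of $\mathcal H$, each $\varphi_i$ lies between
  two positive constants.
  \item For some $\varepsilon>0$, we have $\alpha_k\in[\varepsilon,2]$ and
  $\lambda_{i,k}\geq\varepsilon$ whenever $k\geq0$ and $i\in I_k$.
  \item For some integer $s\geq1$, we have $I_k\cup\ldots\cup I_{k+s}=I$
  whenever $k\geq0$.
  \item Each $T_i$ is boundedly linearly regular.
\end{enumerate}
Then every bounded trajectory $\{x_k\}_{k=0}^\infty$ of the method satisfies
$x_k\in C\cap Q$ for some $k$.
\end{theorem}

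\begin{proof}
All the iterates lie in $Q$. Suppose, for a contradiction, that none of them
lies in $C$. Since the trajectory is bounded and $I$ is finite, (iii) and (vi)
provide $\delta>0$ and $\Delta\geq1$ such that
\begin{equation}\label{pr:delta}
  \delta\, d(x_k,C_i)\leq\|T_i(x_k)-x_k\|
  \qquad\text{and}\qquad
  \delta\leq\varphi_i(x_k)\leq\Delta
\end{equation}
for all $i$ and $k$. Put $\rho_k:=r_k/\delta$ and $p:=s+1$. Using (i), choose
$z\in Q$ and $\eta>0$ with $B(z,2\eta)\subset C$. Then choose $R>0$ with
$\|x_k-z\|\leq R$ for all $k$ and, using (ii), choose $K$ with $\rho_k\leq\eta$
for all $k\geq K$.

Let $J_k:=\{i\in I_k\colon x_k\notin C_i\}$ and define
\[
  \ell_{i,k}:=\|T_i(x_k)-x_k\|+\frac{r_k}{\varphi_i(x_k)},
  \qquad
  \sigma_k:=\alpha_k\sum_{i\in J_k}\lambda_{i,k}\ell_{i,k}.
\]
With these data, the passage from $x_k$ to $x_{k+1}$ is a step of the form
considered in Lemma \ref{lem:step}, where $\rho=\rho_k$ and $\sigma=\sigma_k$.
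Since $x_k\in Q$, we also have $\|x_{k+1}-x_k\|\leq\sigma_k$. The proof consists
in comparing the two quantities
\[
  L_k:=\sum_{n=k}^\infty\sigma_n
  \qquad\text{and}\qquad
  D_k:=\rho_k+\max_{i\in I}d(x_k,C_i).
\]

\underline{\emph{Step 1.}} For every $k\geq K$, the sum $L_k$ is finite and
\begin{equation}\label{pr:step1}
  L_k\leq M_1D_k,\qquad\text{where}\quad M_1:=2R^2/\eta^2.
\end{equation}
To see this, fix $N>k$ and put $L:=\sigma_k+\ldots+\sigma_{N-1}$. Summing
\eqref{lem:ball}, with $y=z$ and $r=2\eta$, over the steps $n=k,\ldots,N-1$, we
get
\[
  2\eta L\leq\|x_k-z\|^2-\|x_N-z\|^2\leq2R\,\|x_N-x_k\|.
\]
Summing \eqref{lem:any}, with $y=x_k$, over the same steps and using
$\rho_n\leq\rho_k$, we get
\[
  \|x_N-x_k\|^2\leq2D_kL.
\]
Together, these estimates give $\eta^2L^2\leq2R^2D_kL$, so that $L\leq M_1D_k$.
It remains to let $N\to\infty$.

\underline{\emph{Step 2.}} For every $k\geq K$,
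\begin{equation}\label{pr:step2}
  D_{k+p}\leq M_2(L_k-L_{k+p}),\qquad\text{where}\quad
  M_2:=1+2\gamma\quad\text{and}\quad\gamma:=\frac{\Delta}{\varepsilon^2\delta}.
\end{equation}
First, for $i\in J_n$, condition (iv) and \eqref{pr:delta} give
$\sigma_n\geq\varepsilon^2\ell_{i,n}
\geq\varepsilon^2\delta\big(d(x_n,C_i)+\rho_n/\Delta\big)$. Hence
\begin{equation}\label{pr:active}
  d(x_n,C_i)+\rho_n\leq\gamma\sigma_n\qquad\text{whenever } i\in J_n.
\end{equation}
Now put $W:=L_k-L_{k+p}=\sigma_k+\ldots+\sigma_{k+s}$. By (v), each $i\in I$
belongs to $I_n$ for some $n\in\{k,\ldots,k+s\}$. Either $x_n\in C_i$ or
\eqref{pr:active} applies, and in both cases
\[
  d(x_{k+p},C_i)\leq\|x_{k+p}-x_n\|+d(x_n,C_i)\leq(1+\gamma)W.
\]
As $x_{k+p}\notin C$, this forces $W>0$. Thus $J_n\neq\emptyset$ for some
$n\in\{k,\ldots,k+s\}$, and \eqref{pr:active} shows that
$\rho_{k+p}\leq\rho_n\leq\gamma W$. Adding the last two bounds, we obtain
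\eqref{pr:step2}.

\underline{\emph{Step 3.}} By \eqref{pr:step1} and \eqref{pr:step2}, for every
$k\geq K$ we have $L_{k+p}\leq M_1M_2(L_k-L_{k+p})$, that is,
\[
  L_{k+p}\leq\theta L_k,\qquad\text{where}\quad
  \theta:=\frac{M_1M_2}{1+M_1M_2}\in(0,1).
\]
Using \eqref{pr:step2} once more, we find that
\begin{equation}\label{pr:geometric}
  r_{K+(n+1)p}\leq\delta D_{K+(n+1)p}\leq\delta M_2L_{K+np}
  \leq\delta M_2L_K\,\theta^n,\qquad n=0,1,2,\ldots.
\end{equation}
Since $\{r_k\}_{k=0}^\infty$ is nonincreasing, it follows that
$\limsup_{k\to\infty}r_k^{1/k}\leq\theta^{1/p}<1$, contrary to (ii).
\end{proof}

The boundedness of the trajectory is also assumed in \cite[Theorem 3.1]{KRZ21};
see \cite[Example 3.2]{KRZ21} for two settings in which it is automatic. The
next example shows that no faster decay than that in (ii) can be allowed.

\begin{example}[Sharpness of the Rate Condition]
Let $r_k\downarrow0$ be any sequence with $\limsup_k r_k^{1/k}<1$, and pick $q$
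with $\limsup_k r_k^{1/k}<q<1$. Take $\mathcal H=Q=\mathbb R$, $m=1$,
$C=(-\infty,0]$, $T_1=P_C$, $\varphi_1=1$ and $\alpha_k=1-q$. Then (i) and
(iii)--(vi) hold. As long as the iterates are positive,
$x_{k+1}=qx_k-(1-q)r_k$, and therefore
\[
  x_k=q^k\Big(x_0-(1-q)\sum_{n=0}^{k-1}\frac{r_n}{q^{n+1}}\Big).
\]
The series $\sum_n r_nq^{-n-1}$ converges by the root test. Consequently, if
$x_0$ is large enough, then $0<x_k\leq x_0$ for all $k$. The trajectory is then
bounded, but it never enters $C$.
\end{example}

\begin{remark}[Number of Iterations]
Step 1 does not use the infeasibility of the iterates, and Step 2 uses only that
$x_{k+p}\notin C$. Moreover, a trajectory is constant once it has entered
$C\cap Q$. Hence \eqref{pr:geometric} is valid for every $n$ such that
$x_{K+(n+1)p}\notin C$. The first summation in Step 1 also shows that
$L_K\leq R^2/(2\eta)$. We conclude that $x_{K+(n+1)p}\in C\cap Q$ as soon as
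\[
  r_{K+(n+1)p}>\frac{\delta M_2R^2}{2\eta}\,\theta^n.
\]
\end{remark}

\small
\begin{thebibliography}{99}

\bibitem{AB25}
A. Arakcheev and H. H. Bauschke, \emph{Fej\'er and Fej\'er* monotonicity: new
results and limiting examples}, preprint (2025), arXiv:2512.17039.

\bibitem{AB09}
H. Attouch and J. Bolte, \emph{On the convergence of the proximal algorithm for
nonsmooth functions involving analytic features}, Math. Program. \textbf{116}
(2009), 5--16.

\bibitem{BC17}
H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator
Theory in Hilbert Spaces}, 2nd ed., Springer, Cham, 2017.

\bibitem{BT26}
H. H. Bauschke and T. T. Tung, \emph{Finite convergence of a generalized
perceptron algorithm}, preprint (2026), arXiv:2604.22265.

\bibitem{BWWX15}
H. H. Bauschke, C. Wang, X. Wang and J. Xu, \emph{On the finite convergence of a
projected cutter method}, J. Optim. Theory Appl. \textbf{165} (2015), 901--916.

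\bibitem{BBILS24}
R. Behling, Y. Bello-Cruz, A. N. Iusem, D. Liu and L.-R. Santos, \emph{A finitely
convergent circumcenter method for the convex feasibility problem}, SIAM J.
Optim. \textbf{34} (2024), 2535--2556.

\bibitem{Ceg12}
A. Cegielski, \emph{Iterative Methods for Fixed Point Problems in Hilbert
Spaces}, Lecture Notes in Mathematics 2057, Springer, Heidelberg, 2012.

\bibitem{CCP11}
Y. Censor, W. Chen and H. Pajoohesh, \emph{Finite convergence of a subgradient
projections method with expanding controls}, Appl. Math. Optim. \textbf{64}
(2011), 273--285.

\bibitem{DePI88}
A. R. De Pierro and A. N. Iusem, \emph{A finitely convergent ``row-action''
method for the convex feasibility problem}, Appl. Math. Optim. \textbf{17}
(1988), 225--235.

\bibitem{GPR67}
L. G. Gubin, B. T. Polyak and E. V. Raik, \emph{The method of projections for
finding the common point of convex sets}, USSR Comput. Math. Math. Phys.
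\textbf{7} (1967), no. 6, 1--24.

\bibitem{GBH26}
V. Guigues, R. Behling and A. W. Henarejos, \emph{Relaxed centralized
circumcentered-reflection methods for convex feasibility: convergence and finite
termination}, preprint (2026), arXiv:2610.13713.

\bibitem{IM86}
A. N. Iusem and L. Moledo, \emph{A finitely convergent method of simultaneous
subgradient projections for the convex feasibility problem}, Mat. Apl. Comput.
\textbf{5} (1986), 169--184.

\bibitem{KRZ21}
V. I. Kolobov, S. Reich and R. Zalas, \emph{Finitely convergent iterative methods
with overrelaxations revisited} (2021), arXiv:2102.00471.

\bibitem{KRZ22}
V. I. Kolobov, S. Reich and R. Zalas, \emph{Finitely convergent deterministic and
stochastic iterative methods for solving convex feasibility problems}, Math.
Program. \textbf{194} (2022), 1163--1183; arXiv:1905.05660.

\bibitem{Nov62}
A. B. J. Novikoff, \emph{On convergence proofs on perceptrons}, in: Proceedings
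of the Symposium on the Mathematical Theory of Automata (New York, 1962),
Polytechnic Institute of Brooklyn, 615--622.

\bibitem{Pol01}
B. T. Polyak, \emph{Random algorithms for solving convex inequalities}, in:
Inherently Parallel Algorithms in Feasibility and Optimization and Their
Applications, Stud. Comput. Math. 8, North-Holland, Amsterdam, 2001, 409--422.

\end{thebibliography}

\end{document}
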